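# Replica Instability and a Tight Precision Limit for DIVIDE without Label Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the version of the distributed forecasting framework DIVIDE (Ye et al.) that avoids label sharing. Every node keeps a replica of the global model, and the nodes exchange embeddings and residuals but no parameters. The known convergence guarantee presumes that the replicas are exactly equal. We determine how much of it survives a small discrepancy, for smooth models trained by stochastic gradient steps with a common schedule.

First, agreement is generically unstable. Consider frozen local models and a one-hidden-layer global model, such as a tanh network, narrower than both its input rank and its output. For almost all labels and almost all initial states, however close to agreement, the replicas almost surely have no common limit, provided the step sizes avoid a countable set. We also prove instability results for deep global models and trainable local models.

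Second, with errors of size $\delta$, the best squared gradient norm ever reached is $\Theta(1/\ln(1/\delta))$ in the worst case. The lower bound holds for a convex objective. With label sharing, the same errors cost only $\delta^2$.

## 1 Introduction

In distributed time series forecasting, each node observes a few streams, and accurate forecasts require combining them. DIVIDE (Ye et al.) does this with local models that produce embeddings and a global model that fuses them. Its prototype (their Algorithm 1) trains the global model at a server that receives the labels. Since forecasting labels are raw data, their Algorithm 2 instead places a replica of the global model at every node. Each node broadcasts the residual of its own labels and backpropagates all residuals through its own replica. The communication per round is independent of the model size.

With equal replicas and exact arithmetic, the two algorithms coincide, and one theorem covers both. However, the framework is intended for nodes with different computing resources, whose arithmetic need not agree in the last digit. Algorithm 2 never compares the replicas. This raises two questions:

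– ❶ Does training correct a small discrepancy, at least near a good solution?

– ❷ If not, what accuracy can be guaranteed at a given precision?

**Contributions.** Both answers come from one observation. The replicas all use the same residual, so the Gauss–Newton part of the Hessian cancels from the dynamics of their differences.

➤ **Generic instability.** Suppose the global model is smooth and definable (Assumption 2), and ends in a linear layer with fewer features than outputs. Call a model *active* if its global hidden weights can change the forecasts in a direction unavailable to the output layer. With frozen local models and almost all labels, every active stationary point is unstable, including active global minimizers. With trainable local models, every isolated active stationary point is unstable. The width condition is sharp.

➤ **A tight precision limit.** Let $\Delta$ bound the initial optimality gap and $\mu$ the residual-weighted curvature of the global model. An initial discrepancy $\delta$ can keep the squared gradient norm above $(1-o(1))\mu\Delta/\ln(1/\delta)$ forever. Under bounded derivatives and Markov sampling, we prove an upper bound of the same order. The leading constants agree in the limit of small steps.

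These results limit how far the guarantee for Algorithm 2 can be extended. They do not contradict it, and they do not affect implementations whose replicas are bitwise identical. Related work is discussed in Appendix A.

## 2 Preliminaries

There are $K\ge2$ nodes, and a sample is indexed by a state $s\in[M]$. The label $y_s\in\mathbb R^n$ is partitioned among the nodes. For $d$ streams and horizon $\tau$, we have $n=d\tau$. Write $Y=[y_1,\dots,y_M]$.

Let $\phi=(\phi_1,\dots,\phi_K)$ be the local parameters and $\theta\in\mathbb R^P$ the global parameters. The *model* $x=(\phi,\theta)$ produces the forecast $f_s(x)\in\mathbb R^n$, and $F(x)=[f_1(x),\dots,f_M(x)]$. The local models are *frozen* if $\phi$ is absent. The objective is

$$
\mathcal L(x)=\sum_s p_s\mathcal L_s(x),\qquad \mathcal L_s(x)=\sum_{i=1}^n\ell\big(F_{is}(x)-Y_{is}\big).
$$

***Assumption 1.*** The functions $f_s$ and $\ell$ are $C^2$, and $\ell''>0$. The samples $s_0,s_1,\dots$ form an irreducible aperiodic Markov chain with stationary law $p$. All parameters use deterministic step sizes $\eta_r>0$ with

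$$
\sum_r\eta_r=\infty,\qquad \sum_{r\ge1}\eta_r^2\ln^2r<\infty .
$$

The sampling and summability conditions are those of Ye et al. We write $t_r=\sum_{j<r}\eta_j$ and $\|\eta\|^2=\sum_r\eta_r^2$.

## 3 The replica dynamics

### 3.1 Problem formulation

Let $\theta_k$ be the replica at node $k$, and let $\mathbf x=(\phi,\theta_1,\dots,\theta_K)$ be the *joint state*. A model $x$ corresponds to the joint state $\bar x=(\phi,\theta,\dots,\theta)$. Steps 6 and 7 of Algorithm 2 produce the shared residual

$$
e_s(\mathbf x)_i=\ell'\big(F_{is}(\phi,\theta_k)-Y_{is}\big)\qquad\text{when node $k$ owns coordinate $i$.}
$$

Steps 8–10, with an additive error $\xi^r$, then give

$$
\mathbf x^{r+1}=\mathbf x^r-\eta_r\big(\mathbf v_{s_r}(\mathbf x^r)+\xi^r\big),\tag{1}
$$

where the $\theta_k$ and $\phi_k$ components of $\mathbf v_s(\mathbf x)$ are

$$
D_\theta f_s(\phi,\theta_k)^Te_s(\mathbf x)\quad\text{and}\quad D_{\phi_k}f_s(\phi,\theta_k)^Te_s(\mathbf x).
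$$

Algorithm 1 with errors is $x^{r+1}=x^r-\eta_r(\nabla\mathcal L_{s_r}(x^r)+\xi^r)$.

### 3.2 The residual Hessian

At a model $x$, define

$$
E_{is}=p_s\,\ell'(F_{is}(x)-Y_{is}),\qquad S=\sum_{i,s}E_{is}\nabla^2_\theta F_{is}(x).
$$

The Hessian $\nabla_\theta^2\mathcal L$ is $S$ plus the positive semidefinite Gauss–Newton matrix. Let $\mathbf v=\sum_sp_s\mathbf v_s$. The difference between its $\theta_1$ and $\theta_2$ components is

$$
\sum_sp_s\big(D_\theta f_s(\phi,\theta_1)-D_\theta f_s(\phi,\theta_2)\big)^Te_s(\mathbf x).
$$

The bracket vanishes whenever $\theta_1=\theta_2$. Hence, for every direction $h$,

$$
(D\mathbf v(\bar x)h)_{\theta_1}-(D\mathbf v(\bar x)h)_{\theta_2}=S\,(h_{\theta_1}-h_{\theta_2}).\tag{2}
$$

We call a stationary point of $\mathcal L$ **unstable** if $S$ has a negative eigenvalue. This can happen even when $\nabla^2\mathcal L$ is positive definite.

## 4 Instability guarantees

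We first show that the replicas cannot settle near unstable points.

**Theorem 4.1.** *Suppose Assumption 1 holds, and the step sizes avoid a certain countable set determined by the instance. Let $\mathcal C$ be a compact set of models in which every stationary point is unstable. There is $\varrho>0$, depending only on the instance and $\mathcal C$, with the following property. If $\mathbf x^0$ has a density and is independent of the sequence $(s_r,\xi^r)_r$, and if $\|\xi^r\|\le\varrho$ for all $r$, then almost surely*

$$
\limsup_{r\to\infty}\|\mathbf x^r-\bar x\|\ge\varrho\qquad\text{for all }x\in\mathcal C.
$$

The errors may be zero, and $\varrho$ does not shrink when the initial density concentrates near agreement. The proof, in Appendix B, is a cone argument of the kind used for saddle avoidance. The main task is to show that the hypothesis on $\mathcal C$ typically holds.

***Assumption 2.*** The global parameters are $\theta=(A,w)$, and $F=A\,H(\phi,w)$, where $A\in\mathbb R^{n\times m}$, $H\in\mathbb R^{m\times M}$ and $1\le m<n$. The maps $H$ and $\ell$ are definable in a common o-minimal expansion of the real field.

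Definability holds for finite compositions of arithmetic operations, roots, exponentials and logarithms (Wilkie, 1996). It therefore covers tanh networks, LSTMs and softmax attention. For scale, the forecasting experiments of Ye et al. have default width 64 and $n\ge312$.

Let $V\subseteq\mathbb R^M$ be the row space of $H$. Changing $A$ moves $F$ within $V^n$, the space of matrices whose rows lie in $V$. A model is **active** if $A\,\partial_{w_j}H\notin V^n$ for some $j$.

**Theorem 4.2.** *Under Assumptions 1 and 2, the following hold for Lebesgue-almost every label matrix $Y$.*

*(a) Every active stationary point lies in the closure of the set of unstable stationary points. In particular, every isolated active stationary point is unstable.*

*(b) If the local models are frozen, every active stationary point is unstable.*

For one hidden layer, activity need not be assumed.

**Corollary 1.** *Under Assumptions 1 and 2, let $f_s=A\,\sigma(Wz_s)$, where $\sigma$ is $C^2$ and acts entrywise with $\sigma'>0$. Suppose the frozen embeddings $Z=[z_1,\dots,z_M]\in\mathbb R^{q\times M}$ have rank $q>m$. For almost every $Y$, all stationary points are unstable. Consequently, with $\xi^r=0$ and with step sizes and initialization as in Theorem 4.1, the replicas converge to a common limit with probability zero.*

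Both results are proved in Appendix C.

*Remark* 1 (**Sharpness**). Let $f_s=AWz_s$, with squared loss. Then $S$ is the Hessian of the bilinear form $\langle EZ^T,AW\rangle$, so $\lambda_{\min}(S)=-\|EZ^T\|_{\rm op}$. A stationary point is therefore unstable unless $AW$ is an unconstrained least-squares fit. If $m=n<q=\operatorname{rank}Z$, take $A=I$ and let $W$ be that fit. For every $Y$, this point is stationary and active, with $S=0$. Thus Theorem 4.2(b) fails at $m=n$.

*Remark* 2 (**Genericity**). "Almost every" refers to varying the labels with the inputs fixed. For a particular data set, including one whose labels overlap its input windows, Appendix C gives an explicit test: a stationary point is unstable whenever $E(\partial_{w_j}H)^T\ne0$ for some $j$.

## 5 The precision limit

We now quantify the loss of accuracy. Assumption 2 is not needed in this section.

A *$\delta$-run* from $x^\circ$ is a solution of (1) with $\|\mathbf x^0-\bar x^\circ\|\le\delta$ and $\|\xi^r\|\le\delta$ for all $r$. The errors may be adaptive, provided the samples remain Markov with respect to the history of the run. We define $\delta$-runs of Algorithm 1 in the same way.

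***Assumption 3.*** There is a product $\mathcal X=\Phi\times\Theta$ of convex sets containing $x^\circ$ and all iterates $(\phi^r,\theta_k^r)$. For $x\in\mathcal X$ and $\mathbf x\in\Phi\times\Theta^K$, the norms of $Df_s(x)$, $D^2f_s(x)$ and $e_s(\mathbf x)$ are at most $G$. Moreover, $\ell''\le G$ and

$$
\Big\|\sum_ie_s(\mathbf x)_i\nabla_\theta^2F_{is}(x)\Big\|\le\mu,\qquad \mathcal L(x^\circ)-\inf_{\mathcal X}\mathcal L\le\Delta .
$$

**Theorem 5.1.** *Fix $\mu,\Delta>0$ and any schedule that satisfies Assumption 1 and $\eta_r\le1/\mu$. Below, $o(1)$ refers to $\delta\to0$, with $G$, $K$ and the chain also fixed.*

*(a) Under Assumptions 1 and 3, every $\delta$-run of Algorithm 2 satisfies, for each $k$,*

$$
\mathbb E\inf_r\|\nabla\mathcal L(\phi^r,\theta^r_k)\|^2\le(1+o(1))\,\frac{\mu\big(\Delta+C\|\eta\|+C\|\eta\|^2\big)}{\ln(1/\delta)},
$$

*where $C$ depends only on $G$, $K$ and the chain.*

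*(b) For every sufficiently small $\delta$, there are an instance and a $\delta$-run of Algorithm 2 that satisfy Assumptions 1 and 3, with $G$ depending only on $\mu$ and $\Delta$, such that*

$$
\|\nabla\mathcal L(\theta)\|^2\ge(1-o(1))\,\frac{\mu\Delta}{\ln(1/\delta)}\qquad\text{for all }\theta\in\operatorname{conv}\{\theta_k^r:k\in[K],\ r\ge0\}.
$$

*The instance has $K=P=2$, $M=1$, frozen local models, squared loss and a strictly convex objective. The run has $\xi^r=0$, and all its shared residuals tend to zero.*

*(c) Under Assumptions 1 and 3, every $\delta$-run of Algorithm 1 with $\delta\le1$ satisfies $\mathbb E\inf_r\|\nabla\mathcal L(x^r)\|^2\le\delta^2$.*

The proof is in Appendix D. Ye et al. obtain the rate $O(1/t_R)$ after $R$ rounds. Theorem 5.1 shows that, in the worst case, progress stops at $t_R\approx\ln(1/\delta)/\mu$. Reaching gradient norm $\varepsilon$ thus takes $\Theta(\varepsilon^{-2})$ accurate bits in Algorithm 2, against $O(\log(1/\varepsilon))$ in Algorithm 1. Returning an average over nodes or rounds does not help. In the example, every node even sees its own training loss tend to zero, although $\min\mathcal L>1$.

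*Remark* 3 (**A repair**). The limit is specific to the algorithm. The known shifted-grid rounding method (Saks & Zhou, 1999; see also Vander Woude et al., 2022) removes it if rounding can be done exactly.

Suppose the replicas agree before round $r$. Afterwards they differ by at most $2\delta\eta_r$ in each coordinate. Consider the grids $5\delta\eta_r(j+(P+1)\mathbb Z)$ for $j=0,\dots,P$. Each coordinate of $\theta_1$ is within $2\delta\eta_r$ of at most one grid, so some grid is farther than this from all $P$ coordinates. Node 1 broadcasts its index, using $\lceil\log_2(P+1)\rceil$ bits. All replicas lie in the same cell of that grid and move to its center. The initialization is treated likewise. The result is a $6P^{3/2}\delta$-run of Algorithm 1.

## 6 Conclusion

The two DIVIDE algorithms agree in exact arithmetic but respond very differently to small errors. Behind a narrow linear output layer, sharing residuals makes agreement generically unstable in the sense of Theorem 4.2. The worst-case accuracy improves only as $1/\ln(1/\delta)$, and this order is tight. We have not analyzed adaptive optimizers or unequal schedules. Theorem 4.1 also leaves open whether the replicas typically approach distinct limits or fail to converge.

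## A Related work

**Distributed training and synchronization.** The closest result is the convergence theorem of Ye et al., which builds on Sun et al. (2018) and treats the replicas as one variable. Valdeira et al. (2024) also place a fusion model at each client, but those models have their own losses and need not agree. Kolen & Pollack (1994) synchronize copies of weights through equal increments and weight decay, whereas here each increment depends on the copy. Linearizing the difference between two commonly driven systems, as in (2), is the method of Pecora & Carroll (1990).

**Sensitivity of gradient methods.** Exponential upper bounds on the separation of SGD runs appear in Hardt et al. (2016). Ahn et al. (2022) study reproducibility under inexact operations for convex problems. In our example the objective is convex, and the separation comes from the coupling between nodes. Theorem 4.1 adapts the saddle-avoidance approach of Lee et al. (2019) and Panageas et al. (2019).

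**The residual Hessian.** Singh et al. (2021) study the structure of $S$ under the name functional Hessian. Related blocks determine whether duplicating a neuron creates a saddle (Fukumizu & Amari, 2000; Petzka & Sminchisescu, 2021), and the elementary test (3) below is of that kind. We know of no earlier result that gives a negative eigenvalue at all active stationary points for generic labels, nor of an earlier precision bound for residual sharing.

## B Proof of Theorem 4.1

Let $N$ be the dimension of the joint state.

**Step 1: Null sets.** For fixed $s$, each $\mathbf x$ satisfies $\det(I-\eta D\mathbf v_s(\mathbf x))=0$ for at most $N$ values of $\eta$. Hence this zero set has positive measure for only countably many $\eta$. Exclude those values for every $s$. Each update map is then a local diffeomorphism off a closed null set, so preimages of null sets are null.

**Step 2: Averaging.** Put $\zeta_s^r=\mathbf 1[s_r=s]-p_s$. Geometric mixing gives $|\mathbb E\zeta_s^r\zeta_s^j|\le C\lambda^{|r-j|}$ for some $\lambda<1$. Therefore $\mathbb E(\sum_ra_r\zeta^r_s)^2\le C'\sum_ra_r^2$ for all finitely supported coefficients.

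For any sequence with this property, $\sum_ra_r\zeta_s^r$ converges almost surely whenever $\sum_ra_r^2\ln^2r<\infty$. This is the Rademacher–Menshov theorem for quasi-orthogonal sequences (Kac et al., 1948). Thus every series $\sum_r\eta_r\zeta^r_s$ converges almost surely. Fix such a sample path and the errors. By independence, $\mathbf x^0$ still has a density.

We claim that every $x\in\mathcal C$ has a radius $\varrho_x$, independent of this path, with the following property. If the errors have norm at most $\varrho_x$, then only a null set of initial states has orbits that eventually stay in the closed ball $\mathbb B$ of radius $\varrho_x$ around $\bar x$.

**Step 3: Nonstationary points.** Here $b=\mathbf v(\bar x)\ne0$. Choose $\varrho_x$ so that $\|\mathbf v_s-\mathbf v_s(\bar x)\|+\varrho_x\le\|b\|/2$ on $\mathbb B$ for all $s$. By Step 2, an orbit staying in $\mathbb B$ from round $j$ would satisfy

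$$
\|\mathbf x^r-\mathbf x^j\|\ge(t_r-t_j)\|b\|/2-O(1)\to\infty.
$$

So no such orbit exists.

**Step 4: Unstable points.** Let $B_s=D\mathbf v_s(\bar x)$ and $B=\sum_sp_sB_s$. By (2), every eigenvalue of $S$ is an eigenvalue of $B$. Hence $Q=e^{-B}$ has an eigenvalue greater than one.

Split $\mathbb R^N=X_+\oplus X_0$ into the spectral subspaces of $Q$ for moduli greater than one and at most one. There are norms on these subspaces and $\kappa>0$ such that

$$
|Qh_+|\ge(1+4\kappa)|h_+|,\qquad |Qh_0|\le(1+\kappa)|h_0|.
$$

Set $|h|=\max(|h_+|,|h_0|)$. Every matrix within $\kappa$ of $Q$ in the induced norm preserves the cone $\{|h_0|\le|h_+|\}$ and expands its vectors by a factor of at least $1+3\kappa$.

The difference of two orbits in $\mathbb B$ satisfies

$$
h^{r+1}=\big(I-\eta_r(B_{s_r}+R_r)\big)h^r,\qquad\|R_r\|\le\omega,
$$

where $\omega\to0$ as $\varrho_x\to0$. Take $\omega\le1$. Divide time into epochs, ending each as soon as its step sizes sum to at least one. In a late epoch starting at $j$, the partial products $T_r$ of the above matrices are bounded, have increments $O(\eta_r)$, and satisfy

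$$
T_r=I-\sum_{i=j}^{r-1}\eta_iBT_i-\sum_{i=j}^{r-1}\eta_i(B_{s_i}-B)T_i-\sum_{i=j}^{r-1}\eta_iR_iT_i.
$$

By summation by parts and Step 2, the second sum tends to zero as $j\to\infty$, uniformly over the orbits. The third sum is $O(\omega)$. The matrices $e^{-(t_r-t_j)B}$ satisfy the same identity with the last two sums replaced by $o(1)$.

By Gronwall's inequality, the product over the epoch is within $C\omega+o(1)$ of $Q$, where $C$ depends only on the $B_s$ and the norm. Choose $\varrho_x$ so that $C\omega\le\kappa/2$. Every sufficiently late epoch then preserves and expands the cone.

Consequently, two orbits that stay in $\mathbb B$ from the start of a late epoch cannot differ at that time by a nonzero vector of $X_+$. The closed set of states trapped from that time meets each translate of $X_+$ at most once, so it is null by Fubini's theorem. Step 1 and a union over epochs prove the claim.

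**Step 5: Compactness.** Cover $\{\bar x:x\in\mathcal C\}$ by finitely many open balls with centers $\bar x$ and radii $\varrho_x/2$. Let $\varrho$ be the smallest of these radii. An orbit violating the theorem eventually stays in one of the doubled balls, which has probability zero. $\square$

## C Proofs of Theorem 4.2 and Corollary 1

We use the following consequence of definable choice and $C^1$ cell decomposition (van den Dries, 1998, Chapters 3, 6 and 7).

**Selection fact.** If the projection to $\mathbb R^a$ of a definable subset of $\mathbb R^a\times\mathbb R^b$ is not null, then the subset contains the graph of a $C^1$ map on an open box.

Derivatives of definable maps are definable, so all the sets considered below are definable. Write $\partial_j=\partial_{w_j}$. Since $F$ is linear in $A$, the $(A,A)$ block of $S$ is zero, and the $(A,w_j)$ block is $E(\partial_jH)^T$. In a positive semidefinite matrix, a zero diagonal entry forces a zero row. Hence

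$$
S\succeq0\quad\Longrightarrow\quad S(\dot A,0)=0\ \text{ for all }\dot A,\quad\text{and}\quad E(\partial_jH)^T=0\ \text{ for all }j.\tag{3}
$$

*Proof of Theorem 4.2(a).* Suppose the claim fails. The selection fact gives continuous maps $x(Y)$ and $r(Y)>0$ on an open box, such that $x(Y)$ is active and stationary and no unstable stationary point lies within $r(Y)$ of it.

Fix $Y$ in the box and put $x=x(Y)$. Since $m<n$, there is a column vector $c\ne0$ with $A^Tc=0$. By activity, there are an index $j$ and a row vector $b\perp V$ with $b(\partial_jH)^T\ne0$.

Since $\ell''>0$, for small $t$ there are labels $Y_t$, tending to $Y$ as $t\to0$, for which the residual matrix at $x$ is $E_t=E+t\,cb$. We have $E_tH^T=EH^T$ and $A^TE_t=A^TE$. These two products determine the gradient, so $x$ is stationary for $Y_t$. By (3), it is unstable for all small $t\ne0$. But continuity gives $\|x-x(Y_t)\|<r(Y_t)$ for small $t$, a contradiction. $\square$

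*Proof of Theorem 4.2(b).* Suppose the claim fails. There is then a $C^1$ map $\theta(Y)$ on an open box whose values are active stationary points with $S\succeq0$. Put $\hat Y=F(\theta(Y))$. By passing to a smaller box around a point of maximal rank, assume that $\hat Y$ has constant rank $\rho\le m$. A single subscript on $Y$, $\hat Y$ or $E$ denotes a row.

**Step 1: $\hat Y_i$ depends only on $Y_i$.** Stationarity gives $EH^T=0$, and (3) gives $E(\partial_jH)^T=0$. So $\theta(Y)$ is stationary for each row loss $\sum_sp_s\ell(F_{is}(\theta)-Y_{is})$ separately.

Let $h_i(Y)$ be the value of this row loss at $\theta(Y)$. The chain rule gives $dh_i=-\langle E_i,dY_i\rangle$. On the box, $h_i$ therefore depends only on $Y_i$, and so does its negative gradient $E_i$. Since $\ell'$ is injective, the same holds for $\hat Y_i$.

**Step 2: Differentiating stationarity.** Let $J=D_\theta F$, and let $\mathcal D$ multiply entry $(i,s)$ by $p_s\ell''(\hat Y_{is}-Y_{is})>0$. If $\dot\theta$ is the derivative of $\theta(Y)$ in direction $U$, then differentiating $J^TE=0$ gives

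$$
S\dot\theta+J^T\mathcal D(J\dot\theta-U)=0.\tag{4}
$$

Pairing this with all vectors $(\dot A,0)$ and using (3), we obtain

$$
J\dot\theta-U\ \perp_{\mathcal D}\ V^n,\tag{5}
$$

where orthogonality refers to the inner product $\langle\cdot,\mathcal D\,\cdot\rangle$.

**Step 3: At some point, $J\dot\theta\in V^n$ for every $U$.** Call row $i$ *redundant* if the other rows of $\hat Y$ span a space $V'$ of dimension $\rho$. Note that $V'\subseteq V$.

Suppose row $i$ is redundant, and vary $Y_i$ alone. By Step 1, the other rows of $\hat Y$ stay fixed. Since the rank stays $\rho$, the row $\hat Y_i$ stays in $V'$. Hence $J\dot\theta\in V^n$ for every $U$ supported on row $i$. If in addition $U_i\in V$, then (5) forces $J\dot\theta=U$. Thus $Y_i\mapsto\hat Y_i$ is a submersion into $V'$ at this point.

Since $\rho<n$, we can choose $\rho$ basis rows and one further row $i$, which is redundant. By the submersion property, a small change of $Y_i$ makes all coefficients of $\hat Y_i$ in this basis nonzero. At the new point every row is redundant. By linearity, $J\dot\theta\in V^n$ there for every $U$.

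**Step 4: Contradiction.** Work at this point. By activity, $\operatorname{range}J$ strictly contains $V^n$. Choose a nonzero $U\in\operatorname{range}J$ with $U\perp_{\mathcal D}V^n$.

Step 3 and (5) give $J\dot\theta=0$. Pairing (4) with $\dot\theta$ gives $\dot\theta^TS\dot\theta=0$, and so $S\dot\theta=0$ because $S\succeq0$. Now (4) reads $J^T\mathcal DU=0$. Since $U\in\operatorname{range}J$, this implies $\langle U,\mathcal DU\rangle=0$, a contradiction. $\square$

*Proof of Corollary 1.* Let $W_j$ be row $j$ of $W$, and let $D_j=\operatorname{diag}(\sigma'(W_jz_s))_s$, which is invertible. Then $\partial F/\partial W_{jl}=A_{:,j}(ZD_j)_{l,:}$. The rows of $ZD_j$ span a space of dimension $q>\dim V$. Hence every model with $A\ne0$ is active, and Theorem 4.2(b) applies to it.

If $A=0$, then $E_{is}=p_s\ell'(-Y_{is})$, so $Y\mapsto E$ is a diffeomorphism onto an open set. If also $S\succeq0$, then (3) gives $ED_1Z^T=0$. Thus $E=TD_1^{-1}$ for some $T$ with $TZ^T=0$. The pairs $(T,W_1)$ form a space of dimension $n(M-q)+q<nM$, whose image under this $C^1$ map is null. So this case occurs only for a null set of labels.

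Finally, apply Theorem 4.1 to each closed ball of integer radius. $\square$

## D Proof of Theorem 5.1

Write $\Lambda=\ln(1/\delta)$.

### D.1 Upper bounds

Let $d_r=\max_{k,l}\|\theta_k^r-\theta_l^r\|$. All replicas use the same residual, so Assumption 3 gives $d_{r+1}\le(1+\mu\eta_r)d_r+2\delta\eta_r$. Since $d_0\le2\delta$,

$$
d_r\le2\delta(1+1/\mu)e^{\mu t_r}.\tag{6}
$$

Fix $k$ and set $x^r=(\phi^r,\theta_k^r)$. The bounds in Assumption 3 give

$$
x^{r+1}=x^r-\eta_r\big(\nabla\mathcal L_{s_r}(x^r)+b_r\big),\qquad\|b_r\|\le C(d_r+\delta),
$$

as well as $\|x^{r+1}-x^r\|\le C\eta_r$.

The functions $\psi_s=\langle\nabla\mathcal L,\nabla\mathcal L_s\rangle$ are bounded and Lipschitz on $\mathcal X$. With $\zeta^r_s$ as in Appendix B, we have $\psi_{s_r}=\|\nabla\mathcal L\|^2+\sum_s\zeta_s^r\psi_s$. Expand $\psi_s(x^r)$ as $\psi_s(x^0)$ plus its increments. The increment in round $j$ is $O(\eta_j)$ and is determined by the history through that round. Geometric mixing therefore gives

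$$
|\mathbb E\,\zeta^r_s\psi_s(x^r)|\le C\Big(\lambda^r+\sum_{j<r}\eta_j\lambda^{r-j}\Big).
$$

Multiplying by $\eta_r$ and summing gives at most $C(\|\eta\|+\|\eta\|^2)$. Summing the descent inequality for the smooth function $\mathcal L$ now yields

$$
\sum_{r<R}\eta_r\,\mathbb E\Big[\|\nabla\mathcal L(x^r)\|^2+\langle\nabla\mathcal L(x^r),b_r\rangle\Big]\le\Delta+C\big(\delta+\|\eta\|+\|\eta\|^2\big).\tag{7}
$$

Let $R$ be the first round with $\mu t_R\ge\Lambda-\ln\Lambda$. By (6),

$$
\sum_{r<R}\eta_r\|b_r\|=O(\delta e^{\mu t_R})=O(1/\Lambda).
$$

Since $\nabla\mathcal L$ is bounded, dividing (7) by $t_R$ proves (a).

For Algorithm 1, (7) holds with $\|b_r\|\le\delta$. The bracket in (7) is then at least $\frac12(\|\nabla\mathcal L(x^r)\|^2-\delta^2)$. Dividing by $t_R$ and letting $R\to\infty$ proves (c).

### D.2 Lower bound

**The instance.** Define $\varepsilon>0$, $a$ and $g$ by

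$$
\varepsilon^2=(1-\Lambda^{-1/8})\frac{\mu\Delta}{\Lambda},\qquad a=\sqrt{\mu/2},\qquad g(u)=\sqrt\varepsilon\,(1+u^2)^{1/4}.
$$

Direct differentiation gives $|g'|,|g''|\le\sqrt\varepsilon/2$ and $2gg'=\varepsilon u/\sqrt{1+u^2}$.

Let $\theta=(u,v)$ and $\ell(t)=t^2/2$, and let all labels be zero. Each node owns two outputs:

$$
\text{node 1: }\ \big(g(u)-2av,\ \cos av\big),\qquad\text{node 2: }\ \big(g(u)+2av,\ \cos av\big).
$$

The objective is

$$
\mathcal L(u,v)=\varepsilon\sqrt{1+u^2}+4a^2v^2+\cos^2av.
$$

It is strictly convex, with minimum $1+\varepsilon$ at the origin. The point $x^\circ=(\Delta/\varepsilon,0)$ has gap at most $\Delta$. Put

$$
\bar u=\max(\Delta,\pi^2)/\varepsilon+1,\qquad\Theta=\{|u|\le\bar u,\ |av|\le\pi/2\}.
$$

On $\Theta$, the outputs and their first two derivatives are bounded in terms of $\mu$ and $\Delta$. The residual-weighted Hessian is diagonal. Its $u$ entry is $O(\sqrt\varepsilon)$, and its $v$ entry has magnitude at most $2a^2=\mu$. So Assumption 3 holds for small $\delta$, once we show that the iterates stay in $\Theta$.

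**The run.** Start the replicas at $(\Delta/\varepsilon,\pm\delta/2)$, and take $\xi^r=0$. Suppose they are at $(u_r,v_r)$ and $(u_r,-v_r)$, and put $\alpha_r=av_r$. Both nodes then broadcast $(g(u_r)-2\alpha_r,\cos\alpha_r)$. The update preserves the symmetry and reads

$$
\alpha_{r+1}=\alpha_r+\tfrac12\mu\eta_r\sin2\alpha_r,\qquad u_{r+1}=u_r-2\eta_rg'(u_r)\big(g(u_r)-2\alpha_r\big).
$$

Since $\mu\eta_r\le1$, the first map is nondecreasing and fixes $0$ and $\pi/2$. Hence $\alpha_r$ is nondecreasing in $(0,\pi/2]$. It tends to $\pi/2$ because $\sum_r\eta_r=\infty$.

For small $\delta$ and $0<u_r\le\bar u$, we have

$$
|u_{r+1}-u_r|\le1,\qquad u_{r+1}\ge u_r-\varepsilon\eta_r.\tag{8}
$$

If $u_r\ge\pi^2/\varepsilon$, then $g(u_r)\ge\pi$, so $u_{r+1}\le u_r$. Thus $u_r\le\bar u$ for as long as the sequence stays positive.

**Before the replicas separate.** Let $R$ be the first round with $\alpha_R\ge\varepsilon^{1/4}$. For $r<R$, the bound $\sin(2\alpha)/(2\alpha)\ge1-\alpha^2$ gives

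$$
\alpha_{r+1}\ge\big(1+\mu(1-\sqrt\varepsilon)\eta_r\big)\alpha_r.
$$

Use $\ln(1+t)\ge t-t^2/2$, together with $\alpha_0=a\delta/2$ and $\alpha_R\le\pi/2$. This yields

$$
\mu(1-\sqrt\varepsilon)\,t_R\le\Lambda+\ln(\pi/a)+\mu^2\|\eta\|^2/2.
$$

Since $\sqrt\varepsilon$ has order $\Lambda^{-1/4}$, it follows that $\varepsilon^2t_R\le\Delta(1-\Lambda^{-1/8}/2)$ for small $\delta$. By (8) and induction,

$$
u_r\ge\frac{\Delta-\varepsilon^2t_R}{\varepsilon}\ge\frac{\Delta\Lambda^{-1/8}}{2\varepsilon}\ge2\varepsilon^{-1/2}\qquad\text{for }r\le R.
$$

**After the replicas separate.** Let $r\ge R$. If $0<u_r\le2\varepsilon^{-1/2}$, then $g(u_r)^2\le\varepsilon+2\sqrt\varepsilon\le4\alpha_r^2$, so $u_{r+1}\ge u_r$. If $u_r>2\varepsilon^{-1/2}$, then (8) gives $u_{r+1}\ge\varepsilon^{-1/2}$.

Therefore $\varepsilon^{-1/2}\le u_r\le\bar u$ for all $r$, and the iterates stay in $\Theta$. Every point of their convex hull has $u\ge\varepsilon^{-1/2}$, and hence

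$$
\|\nabla\mathcal L\|^2\ge\frac{\varepsilon^2u^2}{1+u^2}\ge\frac{\varepsilon^2}{1+\varepsilon}=(1-o(1))\frac{\mu\Delta}{\Lambda}.
$$

**The residuals vanish.** On $[\varepsilon^{-1/2},\bar u]$, the derivative $g'$ has a positive lower bound. Fix $\beta>0$. Eventually $2\alpha_r\ge\pi-\beta/2$. From then on, whenever $|g(u_r)-\pi|>\beta$, the iterate moves toward the positive root of $g=\pi$ by at least a fixed multiple of $\eta_r$.

Since the steps tend to zero and $\sum_r\eta_r=\infty$, we get $\limsup_r|g(u_r)-\pi|\le\beta$. As $\beta$ is arbitrary, $g(u_r)\to\pi$. Thus both $g(u_r)-2\alpha_r$ and $\cos\alpha_r$ tend to zero, which completes the proof of (b). $\square$
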